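\documentclass[onecolumn,nofootinbib,aps,pre]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lyapunov Spectrum and a One-Quarter Entropy Law\\ for Noisy Oscillator Networks with Weak Random Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how chaotic a large network of noisy phase oscillators is when its couplings are dense, random, and weak. The noise strength is fixed and positive, and the coupling function is any smooth nonzero periodic function with zero mean. The size $N$ tends to infinity and the coupling strength $g$ tends to zero, with no relation between the two rates. For fully asymmetric couplings and any frequency distribution, we prove that the sum of the positive Lyapunov exponents is asymptotically one quarter of the rate of phase-space contraction. Both are explicit multiples of $Ng^2$, so arbitrarily weak disorder produces extensive chaos. For identical frequencies and any degree of reciprocity, we obtain the whole limiting spectrum from a variational formula for a ratio of Bessel functions. Its upper edge does not depend on the reciprocity. For identical frequencies and fully asymmetric couplings, the fraction of positive exponents tends to $0.298\ldots$, half the Euler--Gompertz constant.
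\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

A population of noisy oscillators can have featureless order parameters and still be chaotic. If one realization of the noise is played twice, from nearby initial conditions, the two trajectories may separate exponentially. In neural modeling the noise is a stimulus, and this sensitivity is called unreliability~\cite{Lin}. In randomly coupled rate networks, chaos appears only when the disorder overcomes the relaxation of a single unit~\cite{SCS}, and noise raises the threshold further~\cite{Molgedey,Schuecker}.

Reddy recently formulated a compact dynamical mean-field theory (DMFT) for noisy phase oscillators with random couplings of strength $g$ and an arbitrary coupling function~\cite{Reddy}. For a single harmonic of amplitude $|h|$, that work introduces the scale $g_c^{\rm eff}=\gamma_0/|h|$, where $\gamma_0$ is the dephasing rate of the uncoupled population, and calls weaker couplings subcritical. Reference~\cite{Reddy} makes no claim about chaos, but its scale has the form of the rate-network threshold. This raises a question: is a network far below $g_c^{\rm eff}$ reliable, and if not, how much entropy does it generate?

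The closest earlier results concern noiseless sine coupling. Stiller and Radons observed chaos numerically~\cite{Stiller}. Le\'on and Paz\'o computed the sum of all Lyapunov exponents to order $g^2$ by a cavity expansion~\cite{LeonPazo}. Their simulations show a largest exponent of order $g^2$ that appears not to depend on the reciprocity of the couplings. For rate networks, full spectra were studied numerically and by approximations in Ref.~\cite{Engelken}, and large-$N$ theories were recently developed by Clark~\cite{Clark} and by Wang and Dai~\cite{WangDai}. Explicit spectra are classical for isotropic products of independent matrices~\cite{Newman}, a symmetry that the oscillator Jacobian lacks.

We answer the question for fixed positive noise and smooth zero-mean coupling functions, in the limit of large $N$ and small $g$, with a mean coupling at most of order $g$. There are three contributions.

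\emph{(i) A one-quarter law.}
For fully asymmetric couplings and any frequency distribution, the Kolmogorov--Sinai entropy $h_{\rm KS}$ is asymptotically one quarter of the contraction rate. For first-harmonic coupling and Lorentzian frequencies, the setting of the correlator tests in Ref.~\cite{Reddy}, this reads
\begin{equation}
\label{eq:headline}
\frac{h_{\rm KS}}{N}\sim\frac{\gamma_0}{4}\Big(\frac{g}{g_c^{\rm eff}}\Big)^2 .
\end{equation}
Thus $g_c^{\rm eff}$ is not a threshold for chaos. It sets the size of an entropy that is already extensive at arbitrarily weak disorder.

\emph{(ii) The full spectrum.}
For identical frequencies we find the limiting distribution of the exponents, for every degree of reciprocity. Reciprocity can move its mean and its lower edge, but it leaves the upper edge fixed. This is a counterpart, for the bulk spectrum of the noisy model, of the observation in Ref.~\cite{LeonPazo}.

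\emph{(iii) A proof with the infinite-time limit taken first.}
The results concern the true exponents of a finite network with a fixed coupling matrix, and no DMFT closure is assumed. We measure tangent volumes in a random diagonal metric whose law is steered backward in time. Two ways of steering give matching upper and lower bounds. The averaging step uses the corrector method~\cite{PSV}, and the steering is inspired by adaptive interpolation~\cite{BarbierMacris}. The auxiliary diffusion and its Bessel-function growth rate are known from disordered Ising models~\cite{McCoyWu,CGG}.

Section~\ref{sec:model} states the results. Sections~\ref{sec:average} and~\ref{sec:site} average over the phases and study the auxiliary diffusion. Section~\ref{sec:bounds} proves the two bounds, Sec.~\ref{sec:eval} deduces the theorems, and Sec.~\ref{sec:discussion} describes their scope.

\section{Model and Main Results}
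\label{sec:model}

\subsection{Network and assumptions}

The phases obey
\begin{equation}
\label{eq:model}
d\theta_i=\big[\omega_i+gf_i(\theta)\big]dt+\sqrt{2D}\,dB_i,
\qquad
f_i(\theta)=\sum_{j=1}^N V_{ij}H(\theta_i-\theta_j),
\end{equation}
with independent Brownian motions $B_i$. We fix $D>0$ and a real, smooth, nonzero function $H(\theta)=\sum_{m\ne0}h_m\ee^{\ii m\theta}$. The frequencies are deterministic, and their empirical distribution converges weakly to a probability law $p$. The real matrices $V$ are also deterministic and have zero diagonal. In operator norm they satisfy
\begin{equation}
\label{eq:hyp}
\|V\|=O(1),\qquad
\big\|(V_{ij}^2-1/N)_{ij}\big\|\to0,\qquad
\big\|(V_{ij}V_{ji}-\eta/N)_{ij}\big\|\to0 .
\end{equation}
The number $\eta\in[-1,1]$ is the reciprocity.

The couplings of Ref.~\cite{Reddy} are $gV_{ij}=J_0/N+g\widetilde W_{ij}$, with independent centered Gaussian $\widetilde W_{ij}$ of variance $1/N$. If $J_0=O(g)$, they satisfy~\eqref{eq:hyp} in probability with $\eta=0$. Indeed, the standard bound for matrices with independent centered entries~\cite{Latala} shows that the last two norms are of order $N^{-1/2}$. Applying that bound to the two triangular parts covers Gaussian pairs $(\widetilde W_{ij},\widetilde W_{ji})$ with correlation $\eta$. For these ensembles our limits hold in probability.

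Unless stated otherwise, limits are taken as $N\to\infty$ and $g=g_N\downarrow0$ \emph{at an arbitrary rate}. Equivalently, for each tolerance there are $g_0$ and $N_0$ such that the error is within the tolerance whenever $0<g<g_0$ and $N>N_0$. This includes the thermodynamic limit at small fixed $g$.

\subsection{Lyapunov exponents}

Tangent vectors evolve by $\dot u=gA(\theta)u$, where $A=\nabla f$. The diffusion~\eqref{eq:model} is elliptic on a torus, so it has a unique stationary law, with a smooth density. The multiplicative ergodic theorem gives deterministic exponents $\lambda_1\ge\dots\ge\lambda_N$, and almost every $k$-dimensional volume grows at rate $\Lambda_k=\lambda_1+\dots+\lambda_k$~\cite{Arnold}. We write
\begin{equation}
h_{\rm KS}=\sum_j\max(\lambda_j,0)=\max_{0\le k\le N}\Lambda_k .
\end{equation}
For a smooth stochastic flow with an absolutely continuous stationary law, this sum is the Kolmogorov--Sinai entropy at given noise~\cite{LY}. We use that fact only as an interpretation.

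The scale of the exponents will be $g^2\Sigma$, where
\begin{equation}
\label{eq:Gamma}
\Gamma(\omega)=\sum_{m\ge1}\frac{8Dm^2|h_m|^2}{4D^2m^2+\omega^2},
\qquad
\Sigma=\iint\Gamma(\omega-\omega')\,p(d\omega)\,p(d\omega')>0 .
\end{equation}
Equivalently, $\Sigma=2\sum_{m\ge1}m^2|h_m|^2\int_{\mathbb R}|Q_m(t)|^2dt$, where $Q_m$ is the circular two-time correlator of Ref.~\cite{Reddy} for the uncoupled population.

\subsection{Results}

Put
\begin{equation}
\alpha_0=\frac12\int_0^\infty\frac{\ee^{-t}}{1+t}\,dt=0.29817\ldots
\end{equation}

\begin{theorem}[One-quarter law]
\label{thm:quarter}
Let $\eta=0$, and let $p$ be arbitrary. Then
\begin{equation}
\frac{h_{\rm KS}}{Ng^2}\to\frac\Sigma8,
\qquad
\frac{\Lambda_N}{Ng^2}\to-\frac\Sigma2 .
\end{equation}
Moreover $\Lambda_{\lfloor\alpha_0N\rfloor}/h_{\rm KS}\to1$, and the fraction of exponents exceeding $g^2\Sigma/16$ is asymptotically bounded away from zero.
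\end{theorem}

For a Lorentzian of half-width $\Delta$ one finds $\Sigma=2\sum_{m\ge1}m|h_m|^2/(Dm+\Delta)$. With only the first harmonic, $\gamma_0=D+\Delta$ and we obtain~\eqref{eq:headline}.

To describe the full spectrum, let $K_\nu$ be the modified Bessel function and set
\begin{equation}
\label{eq:F}
\mathcal F(x)=\frac12\sup_{z>0}\Big[z\,\frac{K_{x-1/2}(z)}{K_{x+1/2}(z)}-z^2\Big],
\qquad
\varrho=-\eta\,\frac{\sum_{m\ge1}\mathrm{Re}(h_m^2)}{\sum_{m\ge1}|h_m|^2}.
\end{equation}
For odd $H$, such as sine coupling, $\varrho=\eta$.

\begin{theorem}[Full spectrum]
\label{thm:spectrum}
Let all frequencies be equal, and let $\eta\in[-1,1]$. For every $\alpha\in(0,1)$,
\begin{equation}
\label{eq:spectrum}
\frac{\Lambda_{\lfloor\alpha N\rfloor}}{Ng^2\Sigma}\to
\min_{-2<x<1}\big[\alpha x+\mathcal F(x)\big]-\frac{\varrho\alpha^2}2 .
\end{equation}
The empirical distribution of $\lambda_j/(g^2\Sigma)$ converges weakly to a law whose support has endpoints $-2-\varrho$ and $1$. If $\varrho=0$, the fraction of exponents above $xg^2\Sigma$ tends to $-\mathcal F'(x)$ for $-2<x<1$, and the fraction of positive exponents tends to $\alpha_0$.
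\end{theorem}

From now on we assume the hypotheses of one of the two theorems, and we rescale $H$ and $g$ so that $\Sigma=1$.

\section{Weighted Volumes and the Average over Phases}
\label{sec:average}

\subsection{Random diagonal metrics}

Let $U$ be a real $N\times k$ matrix of rank $k$, and put $\alpha=k/N$. For $S=\diag(S_i)$ with $S_i=\ee^{y_i}$, define
\begin{equation}
\Phi(U,S)=\frac1{2N}\log\det(U^TSU).
\end{equation}
Let $P$ be the orthogonal projection onto the range of $S^{1/2}U$, and write $P^\perp=I-P$ and $n_i=P_{ii}$. Then $0\le n_i\le1$ and $\sum_in_i=k$. Differentiation gives
\begin{equation}
\label{eq:deriv}
\frac{\partial\Phi}{\partial y_i}=\frac{n_i}{2N},
\qquad
\frac{\partial n_j}{\partial y_i}=\delta_{ij}n_i-P_{ij}^2 .
\end{equation}
The second matrix is symmetric with absolute row sums $2n_i(1-n_i)$, so its norm is at most $1/2$.

We take the weights $S_i$ to be independent of one another and of the network. Brackets $\av{\cdot}$ denote the average over the weights alone, and $\E$ denotes the average over the network noise. With $\Gamma_{ij}=\Gamma(\omega_i-\omega_j)$, define
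\begin{gather}
a_i=\av{n_i/S_i},\qquad b_i=\av{S_i(1-n_i)},\\
\label{eq:G}
G(U)=\frac1{2N^2}\sum_{i,j}\Gamma_{ij}\big[\av{n_i-2n_i^2}+b_ia_j\big]-\frac{\varrho\alpha^2}{2}.
\end{gather}
Let $U_t$ be the image of $U_0$ under the tangent flow at time $t/g^2$.

\begin{lemma}
\label{lem:average}
Fix $T$ and $M$. Uniformly in $k$, $\theta(0)$, $U_0$, and weight laws with $\av{S_i^4+S_i^{-4}}\le M$,
\begin{equation}
\label{eq:average}
\E\sup_{t\le T}\Big|\av{\Phi(U_t,S)}-\av{\Phi(U_0,S)}-\int_0^tG(U_r)\,dr\Big|\to0 .
\end{equation}
\end{lemma}

The rest of this section proves the lemma, using the original time of~\eqref{eq:model}. We write $\tau=N^{-1}\tr$ and $\|X\|_r=(\tau|X|^r)^{1/r}$. For a vector $v$ we put $|v|_r=\|\diag v\|_r$. Finally, $X^S=S^{1/2}XS^{-1/2}$.

\subsection{Corrector}

At fixed weights,
\begin{equation}
\label{eq:flow}
\dot\Phi=g\,\tau(PA^S),\qquad
\dot P=g\big[P^\perp A^SP+P(A^S)^TP^\perp\big].
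\end{equation}
Let $\mathcal L_0=\sum_i(\omega_i\partial_i+D\partial_i^2)$ be the uncoupled generator, and set
\begin{equation}
\chi_i=\sum_jV_{ij}\chi_{ij}(\theta_i-\theta_j),
\qquad
\chi_{ij}(\theta)=\sum_{m\ne0}\frac{h_m\ee^{\ii m\theta}}{2Dm^2-\ii m(\omega_i-\omega_j)} .
\end{equation}
Then $\mathcal L_0\chi=-f$, so $\Xi=\nabla\chi$ satisfies $\mathcal L_0\Xi=-A$. Write $\partial_v=\sum_iv_i\partial_i$. It\^o's formula gives
\begin{gather}
\label{eq:ito}
d\big[\Phi+g\,\tau(P\Xi^S)\big]
=g^2\mathcal Q(\theta,P)\,dt+g\sqrt{2D}\sum_i\tau\big(P(\partial_i\Xi)^S\big)\,dB_i,\\
\label{eq:Q}
\mathcal Q=\tau\big(P(\partial_f\Xi+\Xi A)^S\big)
+\tau\big(P^\perp\Xi^SP(A^S)^T\big)-\tau\big(P\Xi^SPA^S\big).
\end{gather}

\subsection{Estimates uniform in $N$}

Call $\sM(\theta)$ a pair matrix if its entries are $V_{ij}$ times a fixed derivative, of order zero or higher, of $H$ or of $\chi_{ij}$ at $\theta_i-\theta_j$. We have
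\[
(2Dm^2-\ii m\omega)^{-1}=\int_0^\infty\ee^{-2Dm^2r+\ii m\omega r}\,dr .
\]
Hence a pair matrix is a superposition of the matrices $ZVZ^*$, where $Z=\diag(\ee^{\ii m(\theta_i+\omega_ir)})$. The coefficients have finite total mass and decay rapidly in $m$. It follows that $\|\sM\|\le C$ and $|\sM\one|_2\le C$ for every $\theta$, where $\one$ is the vector of ones.

Put $[X]=\diag(X\one)-X$. Then $f$ has the form $\sM\one$, both $A$ and $\Xi$ have the form $[\sM]$, and $\partial_v\Xi$ has the form $[(\diag v)\sM-\sM\diag v]$. Conjugation by $S^{1/2}$ leaves diagonal entries unchanged. Also $\av{\|X^S\|_2^2}\le C\|X\|_2^2$ whenever $X$ does not depend on the weights. Treating diagonal and off-diagonal parts separately, we obtain
\begin{equation}
\label{eq:apriori}
\av{\|A^S\|_2^2+\|\Xi^S\|_2^2}\le C,\qquad
\av{\|(\partial_v\Xi)^S\|_1}\le C|v|_2,\qquad
\av{|\mathcal Q|}\le C .
\end{equation}

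Now average~\eqref{eq:ito} over the weights. The corrector term is $O(g)$. By the middle bound in~\eqref{eq:apriori}, the vector multiplying $dB$ has Euclidean norm $O(g/\sqrt N)$. The martingale therefore has quadratic variation $O(1/N)$ up to time $T/g^2$, and Doob's inequality shows that it is negligible. It remains to average $\mathcal Q$.

For this we need a continuity estimate. Suppose that $\vartheta$ is uniform on the torus and that $d=|\ee^{\ii\theta}-\ee^{\ii\vartheta}|_2\to0$ in probability. The rows of $V$ have bounded Euclidean norm, so $\E|VZ(\vartheta)^*\one|_4^4\le C$. Consequently
\begin{equation}
\label{eq:fourth}
\E\big\langle|f|_4^4+\|A^S\|_4^4+\|\Xi^S\|_4^4+\|(\partial_f\Xi)^S\|_2^2\big\rangle\le C
\quad\text{at }\vartheta .
\end{equation}
For the off-diagonal parts of $A^S$ and $\Xi^S$ we used $\|\sM^S\|_4\le\|S^{1/2}\|_8\|\sM\|\,\|S^{-1/2}\|_8$.

Next, $\|Z(\theta)-Z(\vartheta)\|_4\le(2|m|d)^{1/2}$. Let $\delta\sM=\sM(\theta)-\sM(\vartheta)$. Replacing the two factors $Z$ one at a time and using H\"older's inequality gives
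\[
\E\big(\|\delta\sM\|_4^2+|\delta\sM\,\one|_2+|\delta\sM\,f(\vartheta)|_1\big)\to0 .
\]
Thus, in mean, replacing $\theta$ by $\vartheta$ changes $A^S$ and $\Xi^S$ by $o(1)$ in $\|\cdot\|_2$, and changes $(\partial_f\Xi)^S$ by $o(1)$ in $\|\cdot\|_1$. After this replacement,~\eqref{eq:fourth} and H\"older's inequality allow us to change the projection as well. We conclude that
\begin{equation}
\label{eq:cont}
\E\av{|\mathcal Q(\theta,P)-\mathcal Q(\vartheta,P')|}\to0
\quad\text{whenever}\quad \E\av{\|P-P'\|_2^2}\to0 .
\end{equation}

Let $\overline{\mathcal Q}(P)$ be the average of $\mathcal Q(\cdot,P)$ over the torus. Divide time into blocks of length $L=g^{-1/2}$, and condition on the past at the start of a block. Within the block, $\theta$ stays within $CgL$ in $|\cdot|_2$ of the uncoupled motion with the same noise. By~\eqref{eq:flow}, $P$ moves by at most $CgL$ in the norm $\av{\|\cdot\|_2^2}^{1/2}$.

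At time $r$ into the block, the uncoupled phases are independent, and each is within total variation $C\ee^{-Dr}$ of uniform. Coupling them coordinate by coordinate produces a uniform $\vartheta$, independent of the past, with $\E d^2\le C(g^2L^2+\ee^{-Dr})$. We apply~\eqref{eq:cont}, with $P'$ the projection at the start of the block, to both $\mathcal Q$ and $\overline{\mathcal Q}$. It shows that the block integral of $g^2\av{\mathcal Q-\overline{\mathcal Q}}$ has conditional mean $o(g^2L)$, uniformly in the past.

Each block integral is bounded by $Cg^2L$, and there are $O(1/(g^2L))$ blocks. After centering, their partial sums form a martingale of variance $O(g^2L)\to0$. We may therefore replace $\mathcal Q$ by $\overline{\mathcal Q}$ in~\eqref{eq:ito}, with an error that vanishes in the sense of~\eqref{eq:average}.

\subsection{The averaged growth rate}

The first term of~\eqref{eq:Q} averages to zero, because $\partial_f\Xi+\Xi A=\nabla(\Xi f)$ is the derivative of a periodic function. For the other two terms, write
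\[
A=\sum_{i,j}V_{ij}H'(\theta_i-\theta_j)E_{ij},\qquad
\Xi=\sum_{i,j}V_{ij}\chi_{ij}'(\theta_i-\theta_j)E_{ij},\qquad
E_{ij}=e_i(e_i-e_j)^T .
\]
The torus average of $\chi_{ij}'(\theta_i-\theta_j)H'(\theta_{i'}-\theta_{j'})$ is $\Gamma_{ij}/2$ if $(i',j')=(i,j)$. It is $\Gamma^{\rm r}(\omega_i-\omega_j)/2$ if $(i',j')=(j,i)$, where
\[
\Gamma^{\rm r}(\omega)=-2\sum_{m\ne0}\frac{m^2h_m^2}{2Dm^2-\ii m\omega}.
\]
In all other cases it vanishes.

Since $E_{ij}^S=e_i(e_i-\sqrt{S_i/S_j}\,e_j)^T$, the expression $\tr(P^\perp E_{ij}^SPY^T)-\tr(PE_{ij}^SPY)$ equals
\[
n_i-2n_i^2+S_i(1-n_i)\frac{n_j}{S_j}\quad\text{for }Y=E_{ij}^S,
\qquad\qquad
-n_in_j\quad\text{for }Y=E_{ji}^S,
\]
up to errors bounded by $C(S_i/S_j+S_j/S_i)|P_{ij}|$. Because $\sum_{ij}P_{ij}^2\le N$, these errors contribute at most $C(N^{-1}\sum_{ij}V_{ij}^4)^{1/2}$ to $\av{\overline{\mathcal Q}}$. This tends to zero by~\eqref{eq:hyp}.

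Both $\Gamma$ and $\Gamma^{\rm r}$ are Fourier transforms of integrable functions. Entrywise multiplication by either kernel is therefore bounded in operator norm. By~\eqref{eq:hyp} we may replace $V_{ij}^2$ by $1/N$ and $V_{ij}V_{ji}$ by $\eta/N$. The reciprocal term then vanishes if $\eta=0$. For equal frequencies it is $-\eta\Gamma^{\rm r}(0)\alpha^2/2=-\varrho\alpha^2/2$.

It remains to factorize the weight average. By~\eqref{eq:deriv}, changing one weight moves all the other $n_j$ in the same direction, and their total change is at most one. The quantity $N^{-1}\sum_j\Gamma_{ij}n_j/S_j$ therefore changes by at most $C/N$ times the largest inverse weight, old or new. By the Efron--Stein inequality its variance is at most $CN^{-1}\av{\max_jS_j^{-2}}=O(N^{-1/2})$. Its covariance with $S_i(1-n_i)$ thus tends to zero, uniformly in $i$. Hence $\av{\overline{\mathcal Q}}=G+o(1)$, which proves Lemma~\ref{lem:average}. \qed

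\section{An Auxiliary Single-Site Diffusion}
\label{sec:site}

The rate~\eqref{eq:G} depends on the tangent subspace through $n_i$, $a_i$, and $b_i$. We will cancel this dependence by letting the weights evolve.

\subsection{Controlled weights}

Fix $s>0$ and $\nu\in\mathbb R$, and let $q,\tilde q$ be continuous nonnegative functions on $[0,T]$, called controls. Let $S=\ee^y$ solve
\begin{equation}
\label{eq:riccati}
dy=\big(-2\nu s+\tilde q\,\ee^{-y}-q\,\ee^{y}\big)dr+2\sqrt s\,d\beta ,
\end{equation}
where $\beta$ is an auxiliary Brownian motion. For $q=\tilde q=sz$ with $z>0$, the stationary law is
\begin{equation}
\mu_{\nu,z}(dy)=\frac{\ee^{-\nu y-z\cosh y}}{2K_\nu(z)}\,dy .
\end{equation}
For independent weights $S,S'$ with this law, define
\begin{equation}
\label{eq:constants}
\phi_\nu(z)=z\av S=z\frac{K_{\nu-1}(z)}{K_\nu(z)},\qquad
u=\Big\langle\frac S{1+SS'}\Big\rangle,\qquad
\alpha_*=\Big\langle\frac{SS'}{1+SS'}\Big\rangle .
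\end{equation}
For general controls, start~\eqref{eq:riccati} from $\mu_{\nu,z}$, keep $S'$ independent of the whole path, and put
\begin{equation}
\Theta(q,\tilde q,\ell)=\int_0^Tq\av{S}\,dr+\big\langle\log\big(1+\ee^{-\ell}S(T)S'\big)\big\rangle .
\end{equation}
The reference value is $\Theta_0=\Theta(sz,sz,0)=sT\phi_\nu(z)+O(1)$, where the constant depends only on $\nu$ and $z$.

\begin{lemma}
\label{lem:tangent}
For positive controls and real $\ell$,
\begin{align}
\label{eq:low}
\Theta(q,\tilde q,\ell)&\ge\Theta_0+szu\int_0^T\log\frac{q\tilde q}{s^2z^2}\,dr-\alpha_*\ell,\\
\label{eq:up}
\Theta(q,q,0)&\le\Theta_0+u\int_0^T\Big(\frac{q^2}{sz}-sz\Big)dr .
\end{align}
By continuity, the second bound also holds for $q\ge0$.
\end{lemma}

\begin{proof}
Put $\xi=2\sqrt s\beta-2\nu sr$, $X=\exp\int_0^rqS$, and $Y=XS\ee^{-\xi}$. Then
\[
\dot X=q\ee^\xi Y,\qquad \dot Y=\tilde q\ee^{-\xi}X,
\]
and $\Theta=\av{\log\mathcal Z}$ with $\mathcal Z=X(T)+\ee^{\xi(T)-\ell}S'Y(T)$. The Dyson series of $\mathcal Z$ has positive terms. By H\"older's inequality, $\log\mathcal Z$ is therefore convex in $(\log q,\log\tilde q,\ell)$.

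The ratio $w=Y/X$ satisfies $\dot w=\tilde q\ee^{-\xi}-q\ee^\xi w^2$. At fixed $q$, the average of two solutions is a subsolution for the averaged $\tilde q$. Thus $S(r)$ is concave in $\tilde q$, and so is $\log\mathcal Z=\int qS+\log(1+\ee^{-\ell}S(T)S')$. Exchanging the roles of $X$ and $Y$ shows that $\log\mathcal Z$ is also concave in $q$ at fixed $\tilde q$.

To compute derivatives at the reference point, solve the adjoint system
\[
-\dot X'=\tilde q\ee^{-\xi}Y',\qquad -\dot Y'=q\ee^\xi X'
\]
backward from $(1,\ee^{\xi(T)}S')$. Then $\mathcal Z=XX'+YY'$ at every time. With $S'(r)=\ee^{-\xi}Y'/X'$ we obtain
\[
\frac{\delta\log\mathcal Z}{\delta q(r)}=\frac{S(r)}{1+S(r)S'(r)},
\qquad
\frac{\delta\log\mathcal Z}{\delta\tilde q(r)}=\frac{S'(r)}{1+S(r)S'(r)} .
\]
At the reference controls, $\log S'(r)$ solves~\eqref{eq:riccati} in reversed time and uses only the increments of $\beta$ after $r$. Hence $S(r)$ and $S'(r)$ are independent and have the stationary law. Both derivatives therefore have mean $u$, while $\partial_\ell\Theta=-\alpha_*$.

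Convexity now gives~\eqref{eq:low}. It also gives
\[
\Theta(q,q,0)\le\tfrac12\Theta\big(q^2/(sz),sz,0\big)+\tfrac12\Theta\big(sz,q^2/(sz),0\big).
\]
By concavity in each control separately, each term on the right is at most its tangent approximation at the reference point. This is~\eqref{eq:up}.
\end{proof}

\subsection{The self-consistent point}
\label{sec:fixed}

Apply Lemma~\ref{lem:tangent} with $s=1$ and constant controls $q=\tilde q=z'$. Changing $y(0)$ changes $\log\mathcal Z$ by at most the same amount, so $\Theta/T\to\phi_\nu(z')$ as $T\to\infty$. We get
\[
2zu\log(z'/z)\le\phi_\nu(z')-\phi_\nu(z)\le\frac uz\,(z'^2-z^2).
\]
Hence $\phi_\nu'(z)=2u$, and $\phi_\nu$ is concave as a function of $z^2$. The concavity is strict, because $\phi_\nu$ is analytic and $\phi_\nu(z)\sim z$ at infinity.

Suppose that $0\le\nu<3/2$. As $z\to0$, we have $\phi_\nu(z)\to0$. The ratio $\phi_\nu(z)/z^2$ tends to $1/(2\nu-2)>1$ if $\nu>1$, and to infinity otherwise~\cite{DLMF}. The Bessel recurrence gives $\phi_{-\nu}=\phi_\nu+2\nu$. For every $|\nu|<3/2$, therefore, $\phi_\nu(z)-z^2$ has a unique positive maximizer.

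From now on, for $x\in(-2,1)$, we take $\nu=x+1/2$ and let $z=z(x)$ be this maximizer. Then
\begin{equation}
\label{eq:selfcons}
u=z,\qquad \phi_\nu(z)-z^2=2\mathcal F(x).
\end{equation}
We write $\alpha_*(x)\in(0,1)$ for the corresponding value in~\eqref{eq:constants}.

\section{Sum Rule and Matching Bounds}
\label{sec:bounds}

\begin{proposition}
\label{prop:main}
Take $x=0$ under the hypotheses of Theorem~\ref{thm:quarter}, or any $x\in(-2,1)$ under those of Theorem~\ref{thm:spectrum}. Uniformly in $\alpha=k/N$,
\begin{equation}
\label{eq:main}
\frac{\Lambda_k}{Ng^2}\le\alpha x+\mathcal F(x)-\frac{\varrho\alpha^2}2+o(1).
\end{equation}
If $k/N\to\alpha_*(x)$, the reverse inequality also holds.
\end{proposition}

Let $U_0$ have orthonormal columns, and let $\mathcal V_T=\Phi(U_T,I)$ be the growth of the logarithmic volume per oscillator. Follow a uniformly random initial $k$-plane and apply the Markov property at multiples of $T/g^2$. This gives
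\begin{equation}
\label{eq:window}
\inf_{\theta(0),U_0}\E\mathcal V_T\le\frac{T\Lambda_k}{Ng^2}\le\sup_{\theta(0),U_0}\E\mathcal V_T .
\end{equation}
It suffices to estimate $\mathcal V_T$ for arbitrary initial data.

\subsection{Frequency classes}

Fix a small $\epsilon>0$. Choose finitely many short disjoint intervals, each with positive $p$-mass and with endpoints of zero mass, whose total mass exceeds $1-\epsilon$. The oscillators with frequencies in interval $c$ form class $c$. Their fraction $\pi_c$ is bounded below for large $N$. We call the remaining oscillators idle; their fraction is at most $\epsilon$.

Pick a point $\omega_c$ in each interval. Put $\widehat\Gamma_{cc'}=(1-\epsilon)\Gamma(\omega_c-\omega_{c'})$, and extend this kernel by zero to pairs containing an idle oscillator. If the intervals are short enough, then
\begin{equation}
\label{eq:step}
\widehat\Gamma_{ij}\le\Gamma_{ij},\qquad
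N^{-2}\sum_{i,j}(\Gamma_{ij}-\widehat\Gamma_{ij})\le C\epsilon .
\end{equation}
For equal frequencies we use one class and take $\epsilon=0$.

For vectors indexed by classes, write
\[
(v,w)=\sum_c\pi_cv_cw_c,\qquad
(\widehat\Gamma v)_c=\sum_{c'}\widehat\Gamma_{cc'}\pi_{c'}v_{c'},\qquad
s=\widehat\Gamma\one .
\]
Then $(\one,s)=1+O(\epsilon)$ for large $N$. The matrix $\mathcal K=(\diag s)^{-1}\widehat\Gamma$ is stochastic and self-adjoint for the inner product $(v,sw)$. It is positive semidefinite, because $\Gamma$ is the Fourier transform of a positive function.

Below, $C$ denotes constants independent of $\epsilon$, $T$, and $N$. Subscripts indicate any further dependence.

\subsection{The sum rule}

Give each idle oscillator weight one. Let the other weights be independent solutions of~\eqref{eq:riccati}, started from $\mu_{\nu,z}$, with parameters $s_c,q_c,\tilde q_c$ in class $c$. We pair $S(r)$ with $U_{T-r}$, and write $a_c(r)$ and $b_c(r)$ for the class averages of $a_i$ and $b_i$.

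\begin{lemma}
\label{lem:sum}
Fix $\epsilon$, $T$, and an upper bound on the controls. Then
\begin{align}
\label{eq:sum}
2\mathcal V_T={}&2\av{\Phi(U_0,S(T))}+(2x\alpha-\varrho\alpha^2)T
+\int_0^T\big[(q,\av S)+(b,\widehat\Gamma a-q)-(\tilde q,a)\big]dr\nonumber\\
&+\mathcal R+O(1+\epsilon T)+o(1),
\end{align}
where $0\le\mathcal R\le C\epsilon T\sup_{r,i,j}\av{S_i}\av{S_j^{-1}}$. The constant in $O(1+\epsilon T)$ is independent of $\epsilon$, $T$, and the controls. The supremum of the last term over all such controls tends to zero in mean, uniformly in $k$ and the initial data.
\end{lemma}

\begin{proof}
By It\^o's formula, bounded controls give $\av{S_i^4+S_i^{-4}}\le M$ up to time $T+1$, for some $M$. The tuples $\mu$ of class laws with this bound form a compact set in the quadratic Wasserstein metric for $y$. By~\eqref{eq:deriv} and the Cauchy--Schwarz inequality, $\av\Phi$, $G$, $a_c$, and $b_c$ are Lipschitz in $\mu$, uniformly in $U$ and $N$.

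Let $R$ be the supremum of the error in~\eqref{eq:average} over both $t$ and $\mu$. Applying Lemma~\ref{lem:average} on a finite net shows that $\E R\to0$.

At fixed $U$, Eqs.~\eqref{eq:deriv} and~\eqref{eq:riccati} give the derivative of $\av{\Phi(U,S(r))}$ as
\begin{equation}
\label{eq:D}
\mathcal D=\frac1{2N}\sum_is_i\av{n_i-2n_i^2}-x\alpha
+\frac12\big[(\tilde q,a)+(q,b)-(q,\av S)\big].
\end{equation}
Here $s_i$ is the rate of the class of $i$, and is zero for idle $i$. The term $-x\alpha$ arises as $-xN^{-1}\sum_is_i\av{n_i}$, since either $x=0$ or $s_i\equiv1$.

The expression $\mathcal D$ is also Lipschitz in $\mu$. With the controls frozen, it therefore equals a difference quotient of $\av\Phi$ with step $\delta$, up to $O(\sqrt\delta)$. Replacing $U_t$ by $U_{t'}$ thus changes $\mathcal D$ by $O\big((|t-t'|+R)/\delta+\sqrt\delta\big)$.

Now telescope $\av{\Phi(U_{T-r},S(r))}$ on a grid of mesh $\delta^2$, changing one argument at a time. This gives
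\[
\av{\Phi(U_T,S(0))}-\av{\Phi(U_0,S(T))}=\int_0^T(G-\mathcal D)\,dr+O\big(R/\delta^2+\sqrt\delta\big),
\]
with a constant that is uniform in $N$ and the controls. Letting $\delta\to0$ slowly makes the error $o(1)$.

By~\eqref{eq:step}, the terms containing $n_i-2n_i^2$ in $G$ and $\mathcal D$ cancel up to $O(\epsilon)$. Replacing $\Gamma$ by $\widehat\Gamma$ in the term $b_ia_j$ leaves the nonnegative remainder $\mathcal R$. Finally, $\av{\Phi(U_T,S(0))}=\mathcal V_T+O(1)$ by~\eqref{eq:deriv}.
\end{proof}

Because the error is uniform in the controls, we may choose them after the entire path $U_t$ is known. We will define them by feedback from $a(r)$.

To see that a feedback has a solution, first truncate it so that it is bounded and Lipschitz in $a$. The drift in~\eqref{eq:riccati} is nonincreasing in $y$. Two solutions with the same noise therefore differ in $L^2$ by at most a constant times $\int_0^r(|\delta q|+|\delta\tilde q|)$, and Picard iteration on the controls converges. In both applications below, a priori bounds show that a sufficiently wide truncation is never reached.

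\subsection{Upper bound}

Choose
\begin{equation}
q=\tilde q=\widehat\Gamma a .
\end{equation}
Equal controls push $y$ toward zero, so $\av{S_i^4+S_i^{-4}}\le C_T$ whatever their size. This bounds $a$ and hence the controls. It also gives $\mathcal R\le C_T\epsilon$.

By~\eqref{eq:deriv}, $2\Phi(U_0,S)\le N^{-1}\sum_i\max(y_i,0)$. Moreover $\max(y,0)\le\log(1+SS')+|\log S'|$. Using~\eqref{eq:up} with $u=z$, we find
\[
2\av{\Phi(U_0,S(T))}+\int_0^T(q,\av S)\,dr
\le(\one,s)\big(\phi_\nu(z)-z^2\big)T+\int_0^T(q,q/s)\,dr+C .
\]
Since $0\le\mathcal K\le I$,
\[
(q,q/s)=(a,s\mathcal K^2a)\le(a,s\mathcal Ka)=(\tilde q,a).
\]
The sum rule and~\eqref{eq:selfcons} now give
\[
2\mathcal V_T\le\big[2x\alpha-\varrho\alpha^2+2\mathcal F(x)\big]T+C+C_T\epsilon+o(1).
\]
Insert this into~\eqref{eq:window}. Taking $N\to\infty$, then $\epsilon\to0$, and then $T\to\infty$ proves~\eqref{eq:main}.

\subsection{Lower bound}

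Let $\alpha\to\alpha_*$, and assume $2\epsilon<\min(\alpha_*,1-\alpha_*)$. This time choose
\begin{equation}
q=\widehat\Gamma a,\qquad \tilde q=z^2\,\widehat\Gamma(s/q).
\end{equation}
Symmetry of $\widehat\Gamma$ and Jensen's inequality give, respectively,
\begin{equation}
\label{eq:jensen}
(\tilde q,a)=z^2(\one,s),\qquad
\Big(s,\log\frac{q\tilde q}{s^2z^2}\Big)
=\Big(s,\log\frac qs\Big)+\Big(s,\log\mathcal K\frac sq\Big)\ge0 .
\end{equation}

We first show that the class weights stay together on a logarithmic scale. In this argument, $\asymp$ means comparable up to constants that may depend on $\epsilon$ but not on $T$ or $N$. Put $\bar a=(\one,a)$, which is positive because $\alpha>\epsilon$. All entries $\widehat\Gamma_{cc'}$ are positive, so $q_c\asymp\bar a$ and $\tilde q_c\asymp1/\bar a$.

The derivative of the drift in~\eqref{eq:riccati} is thus at most $-2\sqrt{q_c\tilde q_c}\le-1/C_\epsilon$. With the controls held fixed, $y_c(r)$ is a Lipschitz function of its initial value and of the Brownian path in the Cameron--Martin norm, uniformly in $r$. The initial law is uniformly log-concave. Gaussian concentration~\cite{Ledoux} therefore gives
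\begin{equation}
\label{eq:conc}
\av{\ee^{j(y_c-\ell_c)}}\le\ee^{C_\epsilon j^2}
\quad(j\in\mathbb R),\qquad \ell_c=\av{y_c}.
\end{equation}

The means satisfy
\begin{equation}
\label{eq:means}
\dot\ell_c=-2\nu s_c+\tilde q_c\av{S_c^{-1}}-q_c\av{S_c},
\end{equation}
where $\tilde q_c\av{S_c^{-1}}\asymp\ee^{-\ell_c}/\bar a$ and $q_c\av{S_c}\asymp\bar a\ee^{\ell_c}$. If $\ell_c-\ell_{c'}$ exceeds a sufficiently large constant, then
\[
\dot\ell_c-\dot\ell_{c'}
\le C-\frac{\bar a\ee^{\ell_c}+\ee^{-\ell_{c'}}/\bar a}{C_\epsilon}
\le C-\frac{2\ee^{(\ell_c-\ell_{c'})/2}}{C_\epsilon}<0 .
\]
Hence all $\ell_c$ remain within $C_\epsilon$ of their mean $\ell=\sum_c\pi_c\ell_c/\sum_c\pi_c$.

The Cauchy--Schwarz inequality and $0\le n_i\le1$ give
\[
\frac{(\alpha-\epsilon)^2}{(\one,\av S)}\le\bar a\le(\one,\av{S^{-1}}),
\]
so $\bar a\asymp\ee^{-\ell}$. It follows that $|\dot\ell|\le C_\epsilon$. On $[0,T]$ the controls therefore remain in a compact subset of $(0,\infty)$ that is independent of $N$ and of the path $U_t$. This justifies the feedback and the use of Lemma~\ref{lem:sum}.

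From now on write $\ell=\ell(T)$, and set
\[
\mathcal I=\int_0^T(q,\av S)\,dr+\alpha_*\ell .
\]
Multiplying all weights by $\ee^\ell$ adds $\alpha\ell$ to $2\Phi$. Equations~\eqref{eq:deriv} and~\eqref{eq:conc} then give $2\av{\Phi(U_0,S(T))}\ge\alpha\ell-\epsilon|\ell|-C_\epsilon$, where the loss $\epsilon|\ell|$ comes from the idle oscillators. Since $\mathcal R\ge0$, the sum rule implies
\begin{equation}
\label{eq:lower1}
2\mathcal V_T\ge(2x\alpha-\varrho\alpha^2-z^2-C\epsilon)T+\mathcal I-\epsilon|\ell|-C_\epsilon-o(1).
\end{equation}

Apply~\eqref{eq:low} to each class with this value of $\ell$. The terminal logarithm in $\Theta$ has mean at most $C_\epsilon$, by~\eqref{eq:conc}. Summing over classes and using~\eqref{eq:jensen} yields
\begin{equation}
\label{eq:lower2}
\mathcal I\ge\big(\phi_\nu(z)-C\epsilon\big)T-\epsilon|\ell|-C_\epsilon .
\end{equation}

It remains to absorb $\epsilon|\ell|$. If $\ell\ge0$, then $\mathcal I\ge\alpha_*|\ell|$. If $\ell<0$, integrate~\eqref{eq:means} and drop the term containing $\tilde q$. This gives $\mathcal I\ge(1-\epsilon-\alpha_*)|\ell|-C(T+1)$. In both cases
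\[
|\ell|\le C_1\mathcal I+C_2(T+1),
\]
with $C_1,C_2$ independent of $\epsilon$. For small $\epsilon$, substituting this into~\eqref{eq:lower2} gives $\mathcal I\ge(\phi_\nu(z)-C\epsilon)T-C_\epsilon$. Substituting once more gives a bound of the same form for $\mathcal I-\epsilon|\ell|$. Hence~\eqref{eq:lower1} becomes
\[
2\mathcal V_T\ge\big[2x\alpha-\varrho\alpha^2+2\mathcal F(x)-C\epsilon\big]T-C_\epsilon-o(1).
\]
Insert this into~\eqref{eq:window}, and take $N\to\infty$, then $T\to\infty$, and then $\epsilon\to0$. This completes the proof of Proposition~\ref{prop:main}. \qed

\section{Evaluation of the Spectrum and the Entropy}
\label{sec:eval}

\subsection{Identical frequencies: proof of Theorem~\ref{thm:spectrum}}

By Sec.~\ref{sec:fixed}, the function $\phi_\nu'(z)/(2z)$ is jointly continuous and strictly decreasing in $z$, and it equals one at $z(x)$. Thus $z(x)$ and $\alpha_*(x)$ are continuous.

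At $\nu=3/2$ we have $\phi_{3/2}(z)=z^2/(1+z)$, so $\phi_{3/2}'(z)/(2z)<1$ for all $z>0$. Hence $z(x)\to0$ as $x\uparrow1$. In that limit $S\to0$ in probability under the stationary law, and so $\alpha_*(x)\to0$. The symmetry $(\nu,S)\mapsto(-\nu,1/S)$ gives $\alpha_*(x)\to1$ as $x\downarrow-2$.

Every $\alpha\in(0,1)$ therefore equals $\alpha_*(x)$ for some $x$. Proposition~\ref{prop:main} gives an upper bound at every level and equality at this one. This proves~\eqref{eq:spectrum}.

Let $\mathcal E(\alpha)$ be the minimum in~\eqref{eq:spectrum}. The sequence $k\mapsto\Lambda_k$ is concave, and convergence of concave functions implies convergence of their slopes almost everywhere. The empirical distribution of the rescaled exponents thus converges to the law of $\mathcal E'(\alpha)-\varrho\alpha$, with $\alpha$ uniform on $(0,1)$. The number $x$ is a supergradient of $\mathcal E$ at $\alpha_*(x)$, so $\mathcal E'(0+)=1$ and $\mathcal E'(1-)=-2$. This gives the two endpoints. If $\varrho=0$, continuity of $\alpha_*$ shows that the limiting law has no atoms and has mass $\alpha_*(x)$ above $x$.

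The maximizer $z(x)$ is unique and continuous, so $\mathcal F$ is differentiable, with $\mathcal F'=\frac12\partial_\nu\phi_\nu(z)$. Since $x$ minimizes $x'\mapsto\alpha_*(x)x'+\mathcal F(x')$, we have $\alpha_*(x)=-\mathcal F'(x)$.

At $x=0$, the identity $K_{-1/2}=K_{1/2}$ gives $\phi_{1/2}(z)=z$. Hence
\begin{equation}
\label{eq:eighth}
z(0)=\frac12,\qquad \mathcal F(0)=\frac12\max_{z>0}(z-z^2)=\frac18 .
\end{equation}
Finally, $\partial_\nu\log K_\nu(z)=\pm\ee^{2z}E_1(2z)$ at $\nu=\pm1/2$, where $E_1$ is the exponential integral (Ref.~\cite{DLMF}, Sec.~10.38). Therefore $\alpha_*(0)=\frac12\ee E_1(1)=\alpha_0$. \qed

\subsection{General frequencies: proof of Theorem~\ref{thm:quarter}}

Here $\varrho=0$. Proposition~\ref{prop:main} at $x=0$, together with~\eqref{eq:eighth}, gives $\Lambda_k/(Ng^2)\le1/8+o(1)$ for all $k$. The constant $\alpha_*(0)=\alpha_0$ does not depend on $p$, and equality holds in the limit at $k=\lfloor\alpha_0N\rfloor$. This proves both statements about $h_{\rm KS}$.

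Next take $S=I$ in Lemma~\ref{lem:average}. For $k=N$, all $n_i$ equal one and $G\to-1/2$. Equation~\eqref{eq:window} then gives the limit of $\Lambda_N$.

For general $k$ we have $G\le C\alpha$, so $\Lambda_k/(Ng^2)\le C\alpha+o(1)$. If exactly $k$ exponents exceed $g^2/16$, then $h_{\rm KS}\le\Lambda_k+Ng^2/16$. Hence $1/8\le Ck/N+1/16+o(1)$, which bounds $k/N$ from below. \qed

\section{Discussion}
\label{sec:discussion}

Large noisy oscillator networks with weak, fully asymmetric random coupling are extensively chaotic. To leading order, their entropy is determined by the uncoupled correlators $Q_m$ and the magnitudes $|h_m|$. The phases of the harmonics, which enter the mean-channel synchronization threshold of Ref.~\cite{Reddy}, do not affect it. The result applies in particular to any zero-mean Fourier truncation of a neuronal phase response curve.

The following interpretation is heuristic and is not used in the proofs. For identical frequencies, the off-diagonal part of the Jacobian acts like isotropic matrix noise. By itself it would give a uniform spectrum on $[-1/2,1/2]$ in units of $g^2\Sigma$~\cite{Newman}, with positive part $1/8$ and no net contraction. The diagonal part supplies all the contraction. It also lifts the upper edge, as fluctuating local growth rates are known to do in globally coupled systems~\cite{Takeuchi}. A flow on the circle has mean stretching factor one, and this fixes $\nu=1/2$ at the level $x=0$. At that value the two effects cancel in the entropy.

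The theorems have several limits. They give no rate of convergence, so they do not cover the values $g/g_c^{\rm eff}=0.70$--$0.97$ simulated in Ref.~\cite{Reddy}. They describe the bulk of the spectrum and do not exclude $o(N)$ outlying exponents. They require $J_0=O(g)$, which leaves the synchronized phase open.

They also require $D>0$. Formally sending $D\to0$ for sine coupling and standard normal frequencies gives $\Sigma/2\to\sqrt\pi/4$, the fully asymmetric contraction coefficient found in Ref.~\cite{LeonPazo}. This agreement suggests $h_{\rm KS}/N\sim\sqrt\pi\,g^2/16$ for that noiseless model, which we leave as a conjecture.

\end{document}
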